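\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Maximum Revenue Car Dispatching:\\ A Short Proof of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ridesharing platform that charges one price per trip has to choose its prices and its routes together. Zhao, Chen, Zhang and Zhou proved that maximizing the revenue is NP-hard even when all orders are known in advance. We give a short proof that replaces their nested gadgets by a single trip with valuations $2,1,\dots,1$. We use an arbitrary $n$-vertex graph as the city, and the optimal revenue is $3n$ minus its domination number. The same construction gives NP-hardness for Manhattan travel times and excludes a polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. We also determine, for non-negative costs and payments, when the income of a given plan can be divided fairly among the drivers.
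\end{abstract}

\section{Introduction}

A ridesharing platform decides where its drivers go and what its riders pay. Riders who take the same trip at the same time expect the same fare, so a discount that attracts one more rider must be given to all the others. The value of an additional car on a trip can therefore fall and then rise again.

For example, suppose that one rider would pay $2$ for a trip and several others would pay $1$. The first car earns $2$. The second car adds nothing, because filling it halves the fare. Every later car adds $1$. If one car is already on the spot, the platform thus loses one unit by sending reinforcements, however many it sends. It should gather its spare cars in as few places as possible, and this is the dominating set problem.

In this paper, we use this example to simplify the analysis of the two-phase model of Zhao, Chen, Zhang and Zhou~\cite{ZCZZ}. Our contributions are as follows.
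\begin{enumerate}
\item Our main contribution is a short proof of their theorem that maximum revenue car dispatching is NP-hard in the deterministic setting \cite[Theorem~1]{ZCZZ}. The proof needs no lemmas, and its only external ingredient is the NP-hardness of Dominating Set (Theorem~\ref{thm:main} in Section~\ref{sec:one}).
\item From the same construction we obtain hardness for Manhattan travel times and hardness of approximation within some constant factor, both with a bounded number of orders per trip (Corollary~\ref{cor:more}).
\item Independently, we give an exact criterion for a plan with non-negative costs to admit fair non-negative driver payments (Section~\ref{sec:two}). It corrects the sufficient condition in \cite[Theorem~3]{ZCZZ}, which fails on a small example.
\end{enumerate}

\paragraph{Related Works.}
Ma, Fang and Parkes~\cite{MFP} use minimum cost flows to obtain subgame-perfect and envy-free spatiotemporal prices, but their objective is welfare. Chen, Shen, Tang and Zuo~\cite{CSTZ} maximize revenue efficiently by ironing, but they allow randomized prices. Onn~\cite{Onn} and Borsik and Madarasi~\cite{BM} prove hardness for optimizing functions of vertex degrees over subgraphs and orientations. Their problems resemble ours, but the functions need not arise from posted prices. The idea of encoding a covering problem by a choice between the prices $1$ and $2$ appears in the work of Guruswami et al.~\cite{GHKKKM} on envy-free item pricing.

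The closest work is the original proof \cite[Appendix~A.1]{ZCZZ}, which is the only earlier proof of the theorem that we know. It reduces from Set Cover by arranging that $a$ drivers sent to a set earn $\max\{0,a-1\}$ plus a constant on their way out of it. We keep this way of counting, and Dominating Set is a special case of Set Cover. The work in that proof lies in realizing this reward function. A first lemma builds threshold arcs from harmonic sequences of valuations. A second lemma joins, for each set $K$, $|K|-1$ different threshold arcs in parallel through auxiliary states. It supplies the resulting ``virtual arc'' with $|K|-1$ extra drivers and bounds the reward over all ways of splitting the drivers among the branches. The list $2,1,1$ occurs there as one of the threshold arcs. Our observation is that the list $2,1,\dots,1$ with \emph{one} extra driver already realizes the whole function. This removes both lemmas, the auxiliary states and the splitting argument.

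\section{Preliminaries}

We use the deterministic model of~\cite{ZCZZ}. An instance has finite sets $L$ of locations and $T$ of time slots, and positive integer travel times $\delta(l,l',t)$. The \emph{states} are the elements of $S=L\times T$. An \emph{arc} from $(l,t)$ to $(l',t')$ is \emph{admissible} when $t'\ge t+\delta(l,l',t)$, and $Q$ is the set of these arcs. Driving along $(s,s')\in Q$ costs $c(s,s')\ge0$. The arc has $o(s,s')\ge 0$ \emph{orders}, whose valuations $v_1(s,s')\ge v_2(s,s')\ge\cdots$ are part of the input. Each driver $q$ has an initial state $s_q$.

A \emph{route} is a possibly empty path of admissible arcs. A \emph{plan} gives each driver $q$ a route $A_q$ from $s_q$, at the end of which she leaves the platform. It also specifies the arcs on which she serves an order, one order at a time. All riders on an arc pay the same price, so serving $k$ orders on $(s,s')$, where $1\le k\le o(s,s')$, brings the \emph{income} $k\,v_k(s,s')$. Serving none brings $0$. The \emph{revenue} of a plan is its total income minus its total driving cost.

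The \emph{maximum revenue car dispatching} problem asks for a plan of the largest revenue, denoted $\OPT$. In~\cite{ZCZZ} plans are written as integer flows. The two descriptions are equivalent, since arcs advance in time and an integer flow therefore decomposes into routes.

For a graph $G=(V,E)$, let $N[x]$ consist of the vertex $x$ and its neighbors. A set of vertices is \emph{dominating} if it meets $N[x]$ for every $x\in V$, and $\gamma(G)$ is the least size of such a set. Given $G$ and $k$, it is NP-complete to decide whether $\gamma(G)\le k$ \cite[problem~GT2]{GJ}.

\section{Phase 1: Hardness of Maximum Revenue Car Dispatching}\label{sec:one}

In this section, we prove the hardness theorem of~\cite{ZCZZ}. Our instances satisfy some additional restrictions, which we include in the statement.

\begin{theorem}\label{thm:main}
Maximum revenue car dispatching is NP-hard in the deterministic setting. This holds even with three time slots, zero costs and all valuations in $\{1,2\}$.
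\end{theorem}

\begin{proof}
Given a graph $G=(V,E)$ with $n$ vertices, let $L=V$ and $T=\{0,1,2\}$. All costs are zero. The travel time from $x$ to $z$ is $1$ if $z\in N[x]$, and $2$ otherwise. At each vertex $x$ we place
\begin{itemize}
\item an \emph{early} driver at $(x,0)$ and a \emph{late} driver at $(x,1)$;
\item $|N[x]|+1$ orders on the arc from $(x,1)$ to $(x,2)$, with valuations $2,1,\dots,1$.
\end{itemize}
The income $r(k)$ from serving $k$ of these orders is non-decreasing in $k$:
\[
r(0)=0,\qquad r(1)=2,\qquad r(k)=k\quad(k\ge2).
\]

All orders start at time $1$. An early driver who visits no state at time $1$ serves nobody, so nothing is lost by having her wait at her own vertex instead. The positions of the early drivers at time $1$ then form a map $\varphi:V\to V$ with $\varphi(x)\in N[x]$ for all $x$, and every such map is feasible.

Fix $\varphi$ and let $a_x=|\varphi^{-1}(x)|\le|N[x]|$. There are $1+a_x$ drivers at $(x,1)$, and enough orders for all of them. The best income at $x$ is therefore
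\[
r(1+a_x)=2+a_x-\mathbf{1}_{a_x>0}.
\]
Since $\sum_x a_x=n$, the best revenue for this $\varphi$ is
\begin{equation}\label{eq:rev}
3n-|\varphi(V)|.
\end{equation}
The image $\varphi(V)$ is a dominating set. Conversely, for any dominating set $D$ we can choose $\varphi(x)\in N[x]\cap D$ for all $x$, so that $\varphi(V)\subseteq D$. Hence
\[
\OPT=3n-\gamma(G).
\]
The instance is built in polynomial time, and $\gamma(G)\le k$ if and only if $\OPT\ge 3n-k$.
\end{proof}

We remark that two features of the construction are only conveniences. First, the orders at $x$ could all end at a neighbor of $x$ instead of at $x$, because their destination is never used. Second, ties can be removed by raising the valuations by distinct amounts smaller than $1/(2n)$. The price $v_k$ is then accepted by exactly $k$ riders. As a plan serves at most $2n$ orders, the integer part of $\OPT$ remains $3n-\gamma(G)$.

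Since the city is the graph itself, hardness results for special graphs carry over. The details are in Appendix~\ref{app:proofs}.

\begin{corollary}\label{cor:more}
The following hold with three time slots, zero costs and valuations in $\{1,2\}$.
\begin{enumerate}
\item The problem is NP-hard when $L\subset\mathbb{Z}^2$, $\delta(l,l',t)=\max\{1,\|l-l'\|_1\}$, and each arc has at most six orders.
\item There is an $\varepsilon>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a plan of revenue at least $(1-\varepsilon)\OPT$. Here travel times are general and each arc has at most five orders.
\end{enumerate}
\end{corollary}

The marginal incomes in our construction are $2,0,1,1,\dots$, and the single rise from $0$ to $1$ is what makes it hard. For completeness, we recall the positive result of~\cite{ZCZZ} for instances with no such rise. The proof is the standard edge splitting used there.

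\begin{definition}[Regularity~\cite{ZCZZ}]
An instance is \emph{regular} if on every arc the marginal incomes $v'_1=v_1$ and $v'_k=kv_k-(k-1)v_{k-1}$, $k\ge2$, form a non-increasing sequence.
\end{definition}

\begin{theorem}[{\cite[Theorem~2]{ZCZZ}}]
Regular instances can be solved in polynomial time.
\end{theorem}

\begin{proof}
Give each state one unit of supply per initial driver, and an uncapacitated edge of weight $0$ to a common sink. Represent each admissible arc by an uncapacitated edge of weight $-c$, together with unit-capacity edges of weights $v'_1-c,\dots,v'_o-c$. By regularity, the heaviest $k$ of these unit edges have total weight $k(v_k-c)$, which is the revenue from serving $k$ orders. So an integer flow of maximum weight gives an optimal plan. Such a flow is a minimum cost flow with integer supplies and capacities, and can be found in polynomial time~\cite{Tardos}.
\end{proof}

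\section{Phase 2: Existence of Fair Reward Re-allocations}\label{sec:two}

Once a plan is chosen, its income $\mathcal{I}$ has to be divided among the drivers. In this section, which does not depend on the previous one, we determine when this can be done fairly.

Fix a plan with revenue $\Pi$, and let $F(s,s')$ count the drivers on the arc $(s,s')$. The arc is \emph{used} if $F(s,s')>0$. A driver \emph{visits} all states on her route, including the first and the last. A state is \emph{terminal} if some driver leaves there. Given payments $y:Q\to[0,\infty)$, the \emph{utility} of a route is the sum of $y-c$ over its arcs.

\begin{definition}[Fair re-allocation~\cite{ZCZZ}]
The payments $y$ are \emph{fair} if they have four properties.
\begin{itemize}
\item \underline{Budget-balance.} $\sum_{Q}yF=\mathcal{I}$. Equivalently, the utilities of the routes $A_q$ sum to $\Pi$.
\item \underline{Individual-rationality.} $y\ge c$ on used arcs.
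\item \underline{Subgame-perfectness.} At each state that a driver visits, the rest of her route has the largest utility among all routes from that state.
\item \underline{Envy-freeness.} Drivers who visit the same state have the same utility from that state on.
\end{itemize}
\end{definition}

Give an arc the length $\ell(s,s')=0$ if it is used, and $\ell(s,s')=c(s,s')$ otherwise. Let $d(s)$ be the least length of a route from a terminal state to $s$, with $d(s)=\infty$ if there is none. A driver who is about to leave can reach $s$ at a loss of at most $d(s)$, and this limits what can be promised at $s$. As in~\cite{ZCZZ}, we construct the payments from a potential. Ours is a truncated distance function.

\begin{theorem}\label{thm:fair}
With non-negative costs, a plan admits fair payments $y\ge0$ if and only if
\[
0\le\Pi\le\sum_q d(s_q).
\]
\end{theorem}

\begin{proof}
Suppose that $y$ is fair, and let $u_q\ge0$ be the utility of $A_q$. On every arc $y-c\ge-\ell$. If $d(s_q)<\infty$, some driver could, instead of leaving, take a shortest route to $s_q$ and then follow $A_q$. She would gain at least $u_q-d(s_q)$, so subgame-perfectness gives $u_q\le d(s_q)$. Summing $0\le u_q\le d(s_q)$ over all drivers gives the condition.

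Conversely, suppose that the condition holds. The continuous function $\lambda\mapsto\sum_q\min\{d(s_q),\lambda\}$ is $0$ at $\lambda=0$ and at least $\Pi$ at $\lambda=\Pi$. Choose $\lambda\ge 0$ at which it equals $\Pi$, and put $P=\min\{d,\lambda\}$. Then $P\ge0$, $P$ vanishes at terminal states, and $P(s')\le P(s)+\ell(s,s')$ on every arc. Pay
\[
y(s,s')=c(s,s')+P(s)-P(s')
\]
on used arcs, where this is at least $c(s,s')$, and pay $0$ elsewhere. Now $y(s,s')-c(s,s')\le P(s)-P(s')$ on all arcs, with equality on used ones. By telescoping, every route from $s$ has utility at most $P(s)$, and every driver who visits $s$ obtains exactly $P(s)$ from there on. This gives subgame-perfectness and envy-freeness. Budget-balance is the equation $\sum_qP(s_q)=\Pi$.
\end{proof}

In particular, fair payments exist if $\Pi\ge0$ and some driver starts strictly before any driver leaves, since that driver has $d(s_q)=\infty$. Theorem~3 of~\cite{ZCZZ} asserts existence whenever $\Pi\ge0$ and some used arc starts at a non-terminal state. Appendix~\ref{app:example} shows that this weaker hypothesis is insufficient.

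\section{Computational Complexity Analysis}

For a graph with $n$ vertices and $m$ edges, the instance in Theorem~\ref{thm:main} has $3n$ states, $2n$ drivers, $2n+2m$ orders and $O(n^2)$ admissible arcs. All costs, travel times and valuations lie in $\{0,1,2\}$, so the problem is strongly NP-hard. The payments in Theorem~\ref{thm:fair} can be computed in polynomial time: one pass over the arcs in time order finds $d$, and sorting the values $d(s_q)$ locates $\lambda$.

\section{Conclusion}

We have shown that one high-value rider per trip, among otherwise identical riders, is enough to turn revenue-maximizing dispatch into Dominating Set. This gives a short proof of NP-hardness, together with hardness for Manhattan travel times and hardness of approximation within some constant factor. We have not tried to optimize that factor, and the best ratio achievable in polynomial time is a natural question for future work.

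\begin{thebibliography}{10}

\bibitem{AK}
P.~Alimonti and V.~Kann.
Hardness of approximating problems on cubic graphs.
In \emph{Algorithms and Complexity (CIAC)}, Lecture Notes in Computer Science 1203, 1997.

\bibitem{BM}
N.~A. Borsik and P.~Madarasi.
Separable convex optimization over indegree polytopes.
arXiv:2509.06182, 2025.

\bibitem{CSTZ}
M.~Chen, W.~Shen, P.~Tang, and S.~Zuo.
Dispatching through pricing: Modeling ride-sharing and designing dynamic prices.
In \emph{International Joint Conference on Artificial Intelligence}, pages 165--171, 2019.

\bibitem{CCJ}
B.~N. Clark, C.~J. Colbourn, and D.~S. Johnson.
Unit disk graphs.
\emph{Discrete Mathematics}, 86:165--177, 1990.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{GHKKKM}
V.~Guruswami, J.~D. Hartline, A.~R. Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry.
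On profit-maximizing envy-free pricing.
In \emph{ACM-SIAM Symposium on Discrete Algorithms}, pages 1164--1173, 2005.

\bibitem{MFP}
H.~Ma, F.~Fang, and D.~C. Parkes.
Spatio-temporal pricing for ridesharing platforms.
arXiv:1801.04015, 2018.

\bibitem{Onn}
S.~Onn.
On degree sequence optimization.
arXiv:2003.05141, 2020.

\bibitem{Tardos}
\'E.~Tardos.
A strongly polynomial minimum cost circulation algorithm.
\emph{Combinatorica}, 5(3):247--255, 1985.

\bibitem{ZCZZ}
Z.~Zhao, X.~Chen, X.~Zhang, and Y.~Zhou.
Dynamic car dispatching and pricing: Revenue and fairness for ridesharing platforms.
In \emph{International Joint Conference on Artificial Intelligence}, pages 4701--4708, 2022.
Full version: arXiv:2207.06318.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Corollary~\ref{cor:more}}

\begin{proof}
For part 1, Dominating Set is NP-complete on grid graphs, that is, on finite subsets of $\mathbb{Z}^2$ in which points at distance $1$ are adjacent~\cite{CCJ}. The only property of the travel times used in Theorem~\ref{thm:main} is that $\delta(x,z,t)=1$ exactly when $z\in N[x]$. On a grid graph, $\max\{1,\|x-z\|_1\}$ has this property, and $|N[x]|+1\le6$.

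For part 2, Minimum Dominating Set is APX-complete on graphs of maximum degree three~\cite{AK}. Thus, for some $\eta>0$, it has no polynomial-time $(1+\eta)$-approximation on these graphs unless $\mathrm{P}=\mathrm{NP}$. Such a graph satisfies $|N[x]|+1\le5$ and $n\le4\gamma(G)$. Given a plan of revenue at least $(1-\varepsilon)\OPT$, read off $\varphi$ as in the proof of Theorem~\ref{thm:main}. By~\eqref{eq:rev},
\[
3n-|\varphi(V)|\ge(1-\varepsilon)\bigl(3n-\gamma(G)\bigr).
\]
So the dominating set $\varphi(V)$ has size at most $\gamma(G)+3\varepsilon n\le(1+12\varepsilon)\gamma(G)$. Take $\varepsilon=\eta/12$.
\end{proof}

\section{An Example with No Fair Re-allocation}\label{app:example}

Take one location, unit travel time and three consecutive states $s_0,s_1,s_2$. Each arc costs its duration. Two drivers start at $s_0$ and one starts at $s_1$. There is one order on $(s_0,s_1)$ and there are two on $(s_1,s_2)$, all of valuation $2$.

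An optimal plan serves all three orders with no empty driving, so $\Pi=3$ and one driver leaves at $s_0$. The used arc $(s_1,s_2)$ starts at a non-terminal state, so the hypotheses of \cite[Theorem~3]{ZCZZ} hold. However, $d(s_0)=d(s_1)=0$, and Theorem~\ref{thm:fair} shows that no fair payments exist.

This can also be checked directly. Envy-freeness forces both drivers at $s_0$ to have utility $0$. One of them drives along both used arcs, so individual-rationality forces $y=c$ on both. The drivers then receive $3$ in total, while the income is $6$, which violates budget-balance.

\end{document}
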